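# Overtraining Debiases: Optimal Inference in Partially Linear Models from the Training Residuals of Overparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized networks can fit any training sample exactly, so semiparametric methods usually evaluate them on held-out data. DebiNet (Xu and Bu, 2021) instead regresses the training residuals of a single network on one another. We determine the error of this estimator along the gradient descent path, for a wide two-layer ReLU network and Hölder nuisance functions in fixed dimension $d$. If the two smoothness indices sum to more than $d/2$, every stopping rule in a polynomially long window gives an efficient estimator. Below that threshold, the estimator keeps improving while the network memorizes the noise. For common smoothness $s<d/4$ it attains the minimax exponent, $4s/(d+4s)$ for $s\le1$ and $2(s+1)/(d+4)$ for $s>1$, at a time when the training loss is a negative power of the sample size. Early stopping cannot attain this exponent, nor can a ridge penalty when $d\ge3$, and training to interpolation is inconsistent. We also give valid confidence intervals in the overfitted regime and a stopping rule that adapts to unknown smoothness.

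## 1 Introduction

The partially linear model (PLM)
$$y=D^\top\beta+f(x)+\epsilon$$
combines an interpretable coefficient $\beta$ with a flexible adjustment for confounders $x\in\mathbb R^d$. The standard way to estimate $\beta$ is to regress $y$ and $D$ on $x$ and then apply least squares (OLS) to the residuals [14, 15]. When the first step uses machine learning, the residuals are normally computed on a separate fold [5].

Xu and Bu [19] proposed a simpler procedure, PLM-NN, as the core of DebiNet. One wide network is trained on the joint response $[y,D]$ using the whole sample, and OLS is applied to its training residuals. Their two theorems leave the validity of this procedure open. The first shows that gradient descent drives the residuals to zero, so the final regression tends to $0/0$. The second treats the fitting errors as independent measurement errors, which in-sample errors are not. Do the training residuals identify $\beta$, how accurately, and for how long?

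We answer these questions. Take $nt$ gradient steps on $n$ observations, and suppose both nuisance functions have smoothness $s\le d/2$. Table 1 summarizes the result.

| Training time | Mean training loss | Worst-case error of $\hat\beta_t$, up to logarithms |
|---|---|---|
| $n^{-1/2}\le t\le n^{1/d}$ | of order 1 | $n^{-1/2}+(nt)^{-2s/(d+1)}$ |
| $n^{1/d}\le t\ll n^{2/d}$ | of order $L=nt^{-d}$ | $(nL)^{-1/2}+n^{-2s/d}L^{2(s\wedge1)/d}$ |
| $t\ge n^{2/d}$ | $O(1/n)$ | does not tend to zero |

*Table 1: The three phases of PLM-NN.*

In the middle phase the network has memorized all but a vanishing fraction of the noise. It has removed the confounding even more thoroughly, so the residuals become cleaner as they shrink. We make three contributions.

1. **Validity without sample splitting.** We prove asymptotic normality in the first two phases whenever the bias is negligible. OLS standard errors are correct in the first phase and fail in the second. Correct ones are obtained by training twice as long (Theorems 2 and 3).
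2. **Optimality.** A stopping rule that knows neither the smoothness nor the design density gives the efficient estimator when $s>d/4$, and the minimax exponent when $s<d/4$ (Theorem 4).
3. **The need to overfit.** Every row of Table 1 is sharp. For $s<d/4$, PLM-NN is optimal only if its mean training loss tends to zero while its total training loss tends to infinity (Theorem 5).

### 1.1 Related Work

**Partially linear models.** Residual regression with a linear smoother is due to Robinson [14] and Speckman [15]. Donald and Newey [7] obtained $\sqrt n$-consistency for series estimators when the smoothness indices sum to more than $d/2$. Cattaneo, Jansson and Newey [2] allow the number of series terms to be proportional to $n$. Theorem 2 is a neural analogue of [7] that holds uniformly over stopping times. In our middle phase the residual degrees of freedom are $o(n)$.

**Rates slower than $\sqrt n$.** Robins et al. [13] used close pairs of design points to estimate a constant conditional variance when $s<1$. The case $s>1$ with a rough design density stayed open until 2026. Aronow and Lopatto [1] and Dobriban et al. [6] then obtained the rate $n^{-2(s+1)/(d+4)}$, and [1] proved this exponent optimal. Both estimators take $s$ as an input and correct close-pair differences by local polynomials. The exponent and this two-scale mechanism are theirs. We show that plain gradient descent carries out such a correction by itself, and we add adaptation and confidence intervals for the PLM coefficient.

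**Neural networks in semiparametric inference.** Chen, Syrgkanis and Austern [4] avoid sample splitting for stable, consistent learners. Yan, Chen and Yao [20] prove $\sqrt n$-normality for penalized overparameterized networks. Gu [10] studies undersmoothed networks within a black-box framework. Wu et al. [18] identify the collapse of training residuals as a degeneracy to be avoided. We know of no earlier result on inference from these residuals while they collapse.

## 2 Setup and Notation

We observe i.i.d. triples $(x_i,D_i,y_i)$ with $x_i\in\Omega=[0,1]^d$ and $D_i\in\mathbb R^p$, where
$$y_i=D_i^\top\beta+f(x_i)+\epsilon_i,\qquad D_i=g(x_i)+v_i .$$
Fix $d$, $p$, a large constant $C_0$, and $0<s,s'\le d/2$. Smoother functions are covered by inclusion. The class $\mathcal P(s,s')$ consists of the laws satisfying the following.

- **(A1)** $\mathbb E(\epsilon|x)=0$, $\mathbb E(v|x)=0$ and $\mathbb E(\epsilon v|x)=0$. Also $\mathbb E(\epsilon^4+\|v\|^4|x)\le C_0$, $\mathbb E(vv^\top|x)\succeq I/C_0$ and $\|\beta\|\le C_0$.
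- **(A2)** $f$ and the coordinates of $g$ extend to $\mathbb R^d$ with Hölder norms $\|f\|_{C^s},\|g_j\|_{C^{s'}}\le C_0$. For integer $s$, $C^s$ means $C^{s-1,1}$.
- **(A3)** The law $\mu$ of $x$ has a density between $1/C_0$ and $C_0$, with no smoothness assumed.

For confidence intervals we add homoskedasticity, as in [19].

- **(A4)** $\mathbb E(\epsilon|D,x)=0$, $\mathbb E(\epsilon^2|D,x)=\sigma_\epsilon^2\ge1/C_0$ and $\mathbb E(\epsilon^4|D,x)\le C_0$.

Asymptotic statements hold along every sequence of such laws, and hence uniformly. Constants $c,C>0$ depend only on $d,p,s,s',C_0$ and may change between lines. We write $\ell=\log n$ and use $\|\cdot\|$ for Euclidean and Frobenius norms. In matrix expressions, $y,D,\epsilon,v$ are stacked over the sample, and a function stands for its vector of values at $x_1,\dots,x_n$.

Our bounds involve an effective sample size and a confounding level:
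$$N_t=\min(n,\,n^2t^{-d}),\qquad b_s(t)=\begin{cases}(nt)^{-s/(d+1)},&t\le n^{1/d},\\ n^{-s/d}\,(n^{1/d}/t)^{s\wedge1},&t\ge n^{1/d}.\end{cases}$$

## 3 Partially Linear Model with an Overtrained Network

We append an intercept and normalize the inputs, so that $Z_i=(x_i,1)/\sqrt{1+\|x_i\|^2}$. The network is that of [19] with its initial output subtracted:
$$F(W,z)=\frac1{\sqrt m}\sum_{r=1}^mA_r\big\{\sigma(w_r^\top z)-\sigma(w_r(0)^\top z)\big\}.$$
Here $\sigma$ is the ReLU, and $w_r(0)\sim\mathcal N(0,I)$ and $A_r\sim\mathrm{unif}\{-1,1\}^{p+1}$ are independent. With $M=[y,D]$, the first layer is trained by gradient descent on $\frac12\sum_i\|F(W,Z_i)-M_i\|^2$ with step size $1/n$. Time $t$ means $nt$ steps, and training times are rounded to multiples of $1/n$. The matrix of training residuals at time $t$ is $R(t)=[R_y(t),R_D(t)]$.

Throughout, $m\ge n^6T^4$, where $T\ge1$ bounds the training times used. For $T\asymp n^{2/d}$ this is of no larger order than the width $n^6/\lambda_{\min}^4$ in [19, Theorem 1], because the least kernel eigenvalue is $O_P(n^{-2/d})$ (Lemma A.4).

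> **Algorithm 1: PLM-NN with overtraining**
>
> **Input:** data $[D,Z]$ and label $y$.
>
> **Estimation of $\beta$:**
> 1. Train once. At time $t$, set $\Gamma_t=R_D(t)^\top R_D(t)$ and $\hat\beta_t=\Gamma_t^{-1}R_D(t)^\top R_y(t)$.
> 2. Let $t_0=n^{1/d}/\ell$ and $\mathcal T=\{2^jt_0:j\ge0\}\cap[0,(n/\ell)^{2/d}]$. Let $\hat t$ be the least $t\in\mathcal T$ such that $\|\hat\beta_t-\hat\beta_u\|\le4\ell N_u^{-1/2}$ for all $u\in\mathcal T$ with $u\ge t$. Return $\hat\beta_{\hat t}$.
>
> **Covariance of $\hat\beta_t$:**
>
> 3. Set $\hat\sigma^2=\|R_y(1)-R_D(1)\hat\beta_1\|^2/n$ and $\hat V_t=\hat\sigma^2\,\Gamma_t^{-1}\Gamma_{2t}\Gamma_t^{-1}$.

Step 1 is PLM-NN. Step 2 applies Lepski's principle [11] to the training path. No kernel matrix is ever formed.

## 4 Gradient Descent Removes Confounding Faster than Noise

The neural tangent kernel and the associated residual operator are
$$H_{ij}=K(x_i,x_j)=Z_i^\top Z_j\,\mathbb P_{w\sim\mathcal N(0,I)}(w^\top Z_i\ge0,\ w^\top Z_j\ge0),\qquad U_t=(I-H/n)^{nt}.$$
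We first record a lazy-training estimate. Its proof, in Appendix A, follows [8, 19].

**Lemma 4.1.** *With probability tending to one, $\|R(t)-U_tM\|\le n^{-1/4}\|U_t\|_{\rm op}$ for all $t\le T$.*

The energy left from unit-variance noise is therefore $\operatorname{tr}U_t^2$, which is of order $N_t$ (Lemma A.4). Our main technical result bounds the energy left from a smooth function.

**Theorem 1.** *Assume (A3), and let $\varphi$ be deterministic with $\|\varphi\|_{C^s}\le C_0$. With probability tending to one,*
$$\|U_t\varphi\|^2\le\ell^C\,N_t\,b_s(t)^2\qquad\text{for all }0<t\le n^{2/d}.$$

*Proof of Theorem 1 (sketch).* Appendix B has the details. For $t\le n^{1/d}$ a standard approximation argument suffices. Later, the residuals lie in the eigenspace of $H$ with eigenvalues of order $1/t$ or less. This space has dimension $o(n)$, and we must show that $\varphi$ does not concentrate on it.

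We select a maximal $\rho$-separated subset of the design, with $\rho\asymp1/t$. A Neumann series bounds the projection of $\varphi$ by values, at the discarded points, of functions built from kernel interpolants on this subset. Deleting a discarded point does not change the selection, so these values behave like errors on fresh data.

Each discarded point is within $\rho$ of an interpolation node. For $s>1$, the interpolation error has mean-square slope about $(n^{-(s-1)/d})^2$, because the surrounding nodes determine its polynomial part. This produces the two scales in $b_s(t)$. The slope bound needs control of the interpolation coefficients, which we obtain by induction over nested subsets. ∎

## 5 Consistency and Asymptotic Normality of $\hat\beta_t$

Before overfitting begins, the choice of stopping time hardly matters. Let $\beta^*=\beta+(v^\top v)^{-1}v^\top\epsilon$ be the oracle estimator that knows both conditional means.

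**Theorem 2.** *Assume (A1), (A2) and $s+s'>d/2$, with any law of $x$ on $\Omega$. If*
$$n^{\frac{d+1}{2(s+s')}-1}\ll t_-\le t_+\ll n^{1/d},$$
*then*
$$\sup_{t_-\le t\le t_+}\sqrt n\,\|\hat\beta_t-\beta^*\|\to0\quad\text{in probability}.$$
*Under (A4), the usual OLS confidence intervals are asymptotically exact for any data-dependent $t\in[t_-,t_+]$.*

Under (A4), the oracle covariance $\sigma_\epsilon^2(\mathbb Evv^\top)^{-1}$ is the semiparametric efficiency bound [3]. The next theorem also covers the overfitted phase.

**Theorem 3.** *Assume (A1)–(A3). Let $t\ge n^{-1/2}$ be deterministic with $N_t\to\infty$.*

*(a) The total training loss $\|R(t)\|^2$ is of exact order $N_t$ in probability, and*
$$\|\hat\beta_t-\beta\|=O_P\big(N_t^{-1/2}+\ell^Cb_s(t)b_{s'}(t)\big).$$

*(b) If (A4) holds and $\ell^Cb_s(t)b_{s'}(t)\sqrt{N_t}\to0$, then*
$$\hat V_t^{-1/2}(\hat\beta_t-\beta)\xrightarrow{\mathcal D}\mathcal N(0,I_p).$$
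*The coordinatewise intervals based on $\hat V_t$ are asymptotically exact and have length of order $N_t^{-1/2}$.*

*(c) If in addition $t\gg n^{1/d}$, the coverage of the usual OLS intervals tends to zero.*

## 6 Optimality and the Need to Overfit

Put
$$\alpha=(s\wedge1)+(s'\wedge1),\qquad\kappa=\min\Big\{\frac12,\ \frac{s+s'+\alpha}{d+2\alpha}\Big\}.$$
When $s+s'\le d/2$, the two terms in Theorem 3(a) balance, up to logarithms, at $t_*=n^{(2-2\kappa)/d}$. The error is then $n^{-\kappa}$ and the mean training loss is $n^{2\kappa-1}$. For $s=s'<d/4$, the exponent $\kappa$ equals $4s/(d+4s)$ if $s\le1$, and $2(s+1)/(d+4)$ if $s>1$. To show that it is optimal, we use one external result.

**Fact 6.1** ([1, Theorems 1.1 and 1.3]). *Let $s=s'<d/4$. Consider $n$ i.i.d. copies of $(x,Y)$ such that $x$ has a density in $[1/2,2]$ on $\Omega$, $\mathbb E(Y|x)$ has $C^s$ norm at most 1 on a fixed neighborhood of $\Omega$, $\operatorname{Var}(Y|x)=V\in[1,2]$ is constant, and the conditional fourth central moment is at most 16. The minimax root-mean-square error for $V$ is at least $n^{-\kappa-o(1)}$.*

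**Theorem 4.** *Assume (A1)–(A3).*

*(a) With probability tending to one, $\|\hat\beta_{\hat t}-\beta\|\le\ell^Cn^{-\kappa}$. If $s+s'>d/2$, then $\hat\beta_{\hat t}=\beta^*+o_P(n^{-1/2})$.*

*(b) If $s+s'\le d/2$ and (A4) holds, then stopping at $t=\ell^{C'}t_*$, for a large constant $C'$, gives asymptotically exact intervals of length $O_P(\ell^Cn^{-\kappa})$.*

*(c) If $s=s'<d/4$ and $\eta>0$, no estimator has error at most $n^{-\kappa-\eta}$ with probability at least $3/4$ throughout $\mathcal P(s,s)$ for all large $n$.*

The last theorem shows that the description of the path is sharp. It also treats the ridge residuals $(I+tH)^{-1}M$, which arise at infinite width from penalizing $\|W-W(0)\|^2$.

**Theorem 5.** *Let $p=1$ and $s=s'$. Let $x$ be uniform, and let $\epsilon,v$ be independent standard normals, independent of $x$. For any deterministic sequence $t=t_n$ as below, there are laws in $\mathcal P(s,s)$ of this form under which the stated event has probability at least $c$ for all large $n$.*

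*(a) If $t\ge n^{-1/2}$ and $N_t\to\infty$, then $|\hat\beta_t-\beta|\ge c\,(N_t^{-1/2}+b_s(t)^2)$.*

*(b) If $t\ge n^{2/d}$, then $|\hat\beta_t-\beta|\ge c$. This holds even with $f=g=0$.*

*(c) If $d\ge3$ and $t>0$ is arbitrary, then OLS on the ridge residuals has error at least $c\,n^{-2s/d}$.*

Early stopping for prediction balances squared bias against variance [12], which here gives $nt\asymp n^{(d+1)/(2s+d)}$. By (a), the resulting error is at least $n^{-2s/(2s+d)}$, so it misses the $\sqrt n$ rate whenever $s<d/2$. For $s<d/4$ we have $2s/d<\kappa$. Thus every time in the first phase, and every ridge penalty in (c), loses a power of $n$ against overtraining.

## 7 Discussion

The training residuals of a wide network remain useful long after it starts to memorize noise. Their total energy is the effective sample size, and further training trades that sample size for lower bias. The trade remains valid until the total loss is of order one.

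Several limits should be kept in mind. We work in fixed dimension and in the lazy regime, and we do not analyze the feature selection step of DebiNet. Below the $\sqrt n$ threshold our upper bounds carry logarithmic factors, and the intervals require a lower bound on the smoothness. Minimax optimality is established for the exponent, for $s=s'$, and over the class defined by (A1)–(A3). Whether the middle phase survives feature learning is open.

## References

[1] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[2] M. Cattaneo, M. Jansson and W. Newey. Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory*, 2018.

[3] G. Chamberlain. Efficiency bounds for semiparametric regression. *Econometrica*, 1992.

[4] Q. Chen, V. Syrgkanis and M. Austern. Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825, 2022.

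[5] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

[6] E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

[7] S. Donald and W. Newey. Series estimation of semilinear models. *J. Multivariate Analysis*, 1994.

[8] S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

[9] A. Geifman et al. On the similarity between the Laplace and neural tangent kernels. arXiv:2007.01580, 2020.

[10] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

[11] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[12] G. Raskutti, M. Wainwright and B. Yu. Early stopping and non-parametric regression. *JMLR*, 2014.

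[13] J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[14] P. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.

[15] P. Speckman. Kernel smoothing in partial linear models. *JRSS B*, 1988.

[16] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[17] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[18] R. Wu, Z. Chen, H. Xie, D. Lian and E. Chen. Learning generated controls under fractured geometry. arXiv:2606.14636, 2026.

[19] S. Xu and Z. Bu. DebiNet: Debiasing linear models with nonlinear overparameterized neural networks. *AISTATS*, 2021. arXiv:2011.00417.

[20] S. Yan, Z. Chen and F. Yao. Semiparametric M-estimation with overparameterized neural networks. arXiv:2504.19089, 2025.

---

# Supplementary Material

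## A Preliminaries

Since $\|H\|_{\rm op}\le\operatorname{tr}H=n/2$, we can write $U_t=e^{-t\tilde H}$, where $\tilde H=-n\log(I-H/n)$ satisfies $H\preceq\tilde H\preceq2H$. Let $P_\lambda$ be the spectral projection of $H$ onto $[0,\lambda]$, and let $\tau_t=\operatorname{tr}U_t^2$. Then
$$\|U_t\varphi\|^2\le\int_0^\infty2e^{-2u}\|P_{u/t}\varphi\|^2du,\qquad\tau_t\le\int_0^\infty2e^{-2u}\operatorname{rank}P_{u/t}\,du.\tag{A.1}$$
Let $\xi,\xi'$ be columns of $[\epsilon,v]$, and let the vector $u$ and symmetric matrix $B$ depend only on the design. Expanding and using (A1),
$$\mathbb E[(u^\top\xi)^4|x]\le C\|u\|^4,\qquad\operatorname{Var}(\xi^\top B\xi'|x)\le C\|B\|^2,\qquad\mathbb E[v^\top B\epsilon|x]=0.\tag{A.2}$$

### A.1 Proof of Lemma 4.1

Index the steps by $k\le nT$. With probability tending to one, $\|M\|\le\sqrt n\,\ell$. Suppose inductively that $\|R^j\|\le2\sqrt n\,\ell$ for $j\le k$. Step $j$ moves $w_r$ by at most $\sqrt{p+1}\,\|R^j\|/\sqrt{nm}$. Up to step $k+1$, each $w_r$ has therefore moved by at most $\Delta=2\sqrt{p+1}\,nT\ell/\sqrt m$.

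Let $\chi_{rj}\in[0,1]$ be the difference quotient of $\sigma$ between $Z_j^\top w_r^k$ and $Z_j^\top w_r^{k+1}$, or the activation indicator if these coincide. Then, exactly, $R^{k+1}=(I-\mathbf H^k/n)R^k$, where
$$\mathbf H^k_{(j,a),(i,b)}=\frac{Z_i^\top Z_j}m\sum_rA_{ra}A_{rb}\,\chi_{rj}\,\mathbb I\{Z_i^\top w_r^k\ge0\}.$$

Let $q_i$ be the fraction of neurons with $|Z_i^\top w_r(0)|\le\Delta$, so that $\mathbb Eq_i^2\le\Delta^2+1/m$. Replacing $\chi_{rj}$ and the indicator by the initial activation indicators changes the entry by at most $q_i+q_j$. The resulting entry has conditional mean $H_{ij}\mathbb I\{a=b\}$ and variance at most $1/m$. Hence $\|\mathbf H^k-H\otimes I\|\le\zeta$, where $\zeta$ does not depend on $k$ and $\zeta=O_P(n\Delta)$. The width condition gives $T\zeta=O_P(\ell/n)$.

Put $\varrho=\|I-H/n\|_{\rm op}\ge1/2$ and $t=(k+1)/n$. Expanding the product of the one-step maps,
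$$\|R^{k+1}-U_tM\|\le\big[(\varrho+\zeta/n)^{k+1}-\varrho^{k+1}\big]\|M\|\le\|U_t\|_{\rm op}\,(e^{2T\zeta}-1)\sqrt n\,\ell .$$
With probability tending to one, $(e^{2T\zeta}-1)\sqrt n\,\ell\le n^{-1/4}$. On that event the induction closes and the lemma follows. ∎

### A.2 The kernel

Let $q=(d+1)/2$, and let $\|\cdot\|_{(q)}$ be the $L^2$-Sobolev norm of order $q$ on $\mathbb R^d$. Parts (ii) and (iii) below are versions of known facts [9, 17, 20]. We prove them for the present kernel.

**Lemma A.1.**

*(i) $K$ is Lipschitz, and $|\partial_x^\gamma K(x,x')|\le C_\gamma\|x-x'\|^{1-|\gamma|}$ for $|\gamma|\ge1$ and $x\ne x'$.*

*(ii) For every $a\in\mathbb R^n$ and function $\varphi$, $|a^\top\varphi|\le C\|\varphi\|_{(q)}(a^\top Ha)^{1/2}$.*

*(iii) If the points indexed by $G$ are more than $\rho$ apart, with $\rho\le1$, then the principal submatrix satisfies $H_G\succeq c_*\rho I$ for a constant $c_*>0$.*

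*Proof.* (i) We have $K=(\pi-\vartheta)\cos\vartheta/(2\pi)$ with $\vartheta=2\arcsin(\|Z-Z'\|/2)$. This is a smooth function of $\|Z-Z'\|\in[0,\sqrt2]$. The map $x\mapsto Z$ is smooth and bi-Lipschitz on $\Omega$, so the chain rule applies.

(ii) Let $\nu=\sum_ia_i(1+\|x_i\|^2)^{-1/2}\delta_{x_i}$. We have $a^\top Ha=\mathbb E_w\|\sum_ia_iZ_i\mathbb I\{w^\top Z_i\ge0\}\|^2$. Keeping only the last coordinate gives
$$a^\top Ha\ge\mathcal Q(\nu):=\mathbb E\,\nu\{x:\theta^\top x\ge b\}^2 .$$
Here $\theta$ is uniform on the unit sphere, and $b$ is independent of $\theta$ with a positive continuous density. The event $b<-\sqrt d$ shows that $\nu(\Omega)^2\le C\mathcal Q(\nu)$. Thus $\nu_0=\nu-\nu(\Omega)\delta_0$ satisfies $\mathcal Q(\nu_0)\le C\mathcal Q(\nu)$.

The function $b\mapsto\nu_0\{\theta^\top x\ge b\}$ is supported in $[-\sqrt d,\sqrt d]$, and its Fourier transform at $r$ has modulus $|\hat\nu_0(r\theta)|/|r|$. By Plancherel's theorem and polar coordinates,
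$$\mathcal Q(\nu_0)\ge c\int|\hat\nu_0(\xi)|^2\|\xi\|^{-d-1}d\xi\ge c\|\nu_0\|_{(-q)}^2 .$$
Since $\|\delta_0\|_{(-q)}<\infty$, we get $\|\nu\|_{(-q)}^2\le Ca^\top Ha$. Now pair $\nu$ with $(1+\|x\|^2)^{1/2}\varphi$ times a smooth cutoff equal to one on $\Omega$.

(iii) For $a$ supported on $G$, let $\varphi=\sum_ja_j\psi((\cdot-x_j)/\rho)$, where $\psi$ is smooth, supported in the ball of radius $1/2$, and has $\psi(0)=1$. The supports are disjoint, so
$$\|\varphi\|_{(q)}^2\le\|\varphi\|_{(0)}\|\varphi\|_{(d+1)}\le C\|a\|^2/\rho .$$
Apply (ii) with $a^\top\varphi=\|a\|^2$. ∎

Suppose $\|\varphi\|_{C^s}\le C_0$ and $0<r\le1$. Cut $\varphi$ off outside a neighborhood of $\Omega$ and truncate its Littlewood–Paley series at frequency $1/r$. Since $s<q$, this gives $\varphi_r$ with
$$\sup_\Omega|\varphi-\varphi_r|\le Cr^s,\qquad\|\varphi_r\|_{(q)}\le Cr^{s-q}.\tag{A.3}$$

**Lemma A.2.** *For such $\varphi$, every design, and all $\lambda,t>0$,*
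$$\|P_\lambda\varphi\|^2\le Cn(\lambda/n)^{\frac{2s}{d+1}},\qquad\|U_t\varphi\|^2\le Cn(nt)^{-\frac{2s}{d+1}},\qquad\operatorname{tr}(I-U_t^2)\le C(nt)^{\frac d{d+1}}.$$

*Proof.* Apply Lemma A.1(ii) to unit vectors in the range of $P_\lambda$. With (A.3), this gives $\|P_\lambda\varphi\|\le C(\sqrt n\,r^s+\sqrt\lambda\,r^{s-q})$. Take $r=(\lambda/n)^{1/(d+1)}$; the case $\lambda>n$ is trivial. The second bound follows from (A.1).

For the third, if $nt\le1$ use $I-U_t^2\preceq4tH$. Otherwise, partition $\Omega$ into $O(r^{-d})$ cubes of side at most $r=(nt)^{-1/(d+1)}$. Let $\Pi$ project onto vectors that are constant on each cube. Since $K$ is Lipschitz, $\operatorname{tr}((I-\Pi)H)\le Cnr$. Hence
$$\operatorname{tr}(I-U_t^2)\le\operatorname{rank}\Pi+4t\operatorname{tr}((I-\Pi)H)\le C(r^{-d}+ntr).\qquad∎$$

### A.3 Close pairs

Assume (A3). Let $0<\delta\le r\le n^{-1/d}$ with $1/r$ an integer, and partition $\Omega$ into cells of side $r$. The *core* of a cell is the concentric cube of side $r/2$. Call a cell *good* if it contains exactly two design points, both in its core, at distance at most $\delta$, with first coordinates differing by at least $\delta/16$.

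**Lemma A.3.** *With probability at least $1-C/(n^2\delta^d)$, there are at least $cn^2\delta^d$ good cells.*

*Proof.* A cell $Q$ is good with probability $\binom n2\pi_Q(1-\mu(Q))^{n-2}$. Here $\pi_Q\asymp r^d\delta^d$ is the probability that two given points form an admissible pair, and $\mu(Q)\le C/n$. The count therefore has mean of order $n^2\delta^d\le n$.

Two distinct cells are both good with probability $\binom n2\binom{n-2}2\pi_Q\pi_{Q'}(1-\mu(Q)-\mu(Q'))^{n-4}$. This is at most $1+C/n$ times the product of their individual probabilities. So the variance is at most $C$ times the mean, and Chebyshev's inequality applies. ∎

Write $\mathbf 1_i$ for the $i$th coordinate vector. If $\|x_i-x_j\|\le1/t$, then $u=(\mathbf 1_i-\mathbf 1_j)/\sqrt2$ has $u^\top Hu\le C/t$. By Jensen's inequality,
$$\|U_tu\|^2\ge\exp(-2t\,u^\top\tilde Hu)\ge c.\tag{A.4}$$

**Lemma A.4.** *We have $\mathbb E\operatorname{rank}P_\lambda\le Cn^2\lambda^d$, $\mathbb E\tau_t\le CN_t$, $\mathbb P(\tau_t<cN_t)\le C/N_t$ and $\lambda_{\min}(H)=O_P(n^{-2/d})$.*

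*Proof.* Let $\rho=2\lambda/c_*$; the first claim is trivial if $\rho>1$. Let $G$ index the points with no other point within $\rho$. Lemma A.1(iii) and interlacing give $\operatorname{rank}P_\lambda\le n-|G|$, which has mean at most $Cn^2\rho^d$. The second claim follows from (A.1) and $\tau_t\le n$.

For the third, use Lemma A.3 with $r=\delta=1/\lceil t\vee n^{1/d}\rceil$, and sum (A.4) over the orthonormal vectors of the good cells. For the fourth, take $r=\delta$ close to a large multiple of $n^{-2/d}$ and use $u^\top Hu\le C\delta$ for one good cell. ∎

## B Proof of Theorem 1

### B.1 Nested separated subsets

Let $\rho_k=2^{-k}(n\ell^4)^{-1/d}$ and $\lambda_k=c_*\rho_k/2$. We use $0\le k\le k_*$, where $k_*=O(\ell)$ is the first index with $\lambda_k\le n^{-2/d}$.

Select indices in successive passes. Pass $k$ scans $i=1,\dots,n$ and selects $i$ if $x_i$ is farther than $\rho_k$ from every point selected so far, in this or an earlier pass. Let $G_k$ be the set selected by the end of pass $k$. The sets $G_k$ increase, and the points of $G_k$ are more than $\rho_k$ apart. Every design point lies in
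$$\Omega_k=\{x\in\Omega:\|x-x_j\|\le\rho_k\text{ for some }j\in G_k\}.$$

The next lemma adapts the leave-one-out argument for support vectors [16].

**Lemma B.1.** *Let $\Phi\ge0$ be a bounded function on $\Omega$, determined measurably by the set $\{x_j:j\in G_k\}$. With probability at least $1-\ell^{-2}$,*
$$\sum_{i\notin G_k}\Phi(x_i)\le\ell^2n\int_{\Omega_k}\Phi\,d\mu .$$

*Proof.* Let $\Phi^{-i}$ and $\Omega_k^{-i}$ be constructed without observation $i$. If $i\notin G_k$, that observation affects no decision in passes $0,\dots,k$. In that case $\Phi=\Phi^{-i}$ and $x_i\in\Omega_k=\Omega_k^{-i}$. With $0/0=0$, it follows that
$$\frac{\mathbb I\{i\notin G_k\}\,\Phi(x_i)}{\int_{\Omega_k}\Phi\,d\mu}\le\frac{\mathbb I\{x_i\in\Omega_k^{-i}\}\,\Phi^{-i}(x_i)}{\int_{\Omega_k^{-i}}\Phi^{-i}d\mu}.$$
Given the other points, the right side has mean at most one. Sum over $i$ and apply Markov's inequality. ∎

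### B.2 Kernel expansions near the selected points

Partition $\Omega$ into cubes $Q$ of side $h=1/\lfloor(n/(C_1\ell))^{1/d}\rfloor$. Put $Q^*=3Q\cap\Omega$, where $3Q$ is the concentric triple. Split each $Q$ into $J^d$ equal subcubes. Let $\mathcal E$ be the event that every subcube contains a design point and every $Q$ contains at most $C\ell$ of them. For fixed $J$ and large $C_1$, Chernoff's bound gives $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, every subcube not touching $\partial Q$ is within $\rho_0=o(h)$ of a point of $G_0$, and that point lies in $Q$. So each point of $Q$ is within $C_dh/J$ of a point of $G_0$ in $Q$. By scaling, polynomials $\pi$ of degree at most $d+1$ satisfy $\sup_{3Q}\|\nabla\pi\|\le C_dh^{-1}\sup_Q|\pi|$. For a large constant $J$, it follows that $\sup_Q|\pi|$ is at most twice the maximum over these selected points. Therefore
$$\sup_{Q^*}\|\nabla\pi\|\le\frac Ch\max_{j\in G_0,\,x_j\in Q}|\pi(x_j)|.\tag{B.1}$$

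For $a\in\mathbb R^n$ let $F_a=\sum_ja_jK(\cdot,x_j)$, whose vector of sample values is $Ha$. Let $\omega(\rho)=h^{(s-1)_+}\rho^{s\wedge1}$. Note that $\omega(\rho)/\rho$ is nonincreasing.

**Lemma B.2.** *On $\mathcal E$, for every $k$, $a\in\mathbb R^n$ and $\iota\in\{0,1\}$, the function $e=\iota\varphi-F_a$ satisfies*
$$\int_{\Omega_k}e^2d\mu\le C\ell^2\rho_k^d\Big(\iota\,n\,\omega(\rho_k)^2+\rho_k^2\|a\|^2+\sum_{j\in G_k}e(x_j)^2\Big).$$

*Proof.* For each cube $Q$ define
$$A_Q=\sum_j|a_j|\Big(1+\frac{\operatorname{dist}(x_j,Q)}h\Big)^{-d-1},\qquad E_Q=\max_{j\in G_k,\,x_j\in Q}|e(x_j)|,$$
and let $\omega_Q(\rho)=\iota\omega(\rho)+\rho A_Q$. The weights in $A_Q$ sum to at most $C$ over $Q$, and to at most $C\ell$ over $j$. By Schur's test, $\sum_QA_Q^2\le C\ell\|a\|^2$.

We claim that some polynomial $\pi$ of degree at most $d+1$ satisfies
$$|(e-\pi)(x)-(e-\pi)(x')|\le C\omega_Q(\|x-x'\|)\qquad\text{for }x,x'\in Q^*.\tag{B.2}$$
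Treat the terms of $e$ separately.

- For $\varphi$, subtract nothing if $s\le1$. If $s>1$, subtract its Taylor polynomial at the center of $Q$, leaving a gradient of size at most $Ch^{s-1}$.
- For $K(\cdot,x_j)$ with $\operatorname{dist}(x_j,Q)\le4\sqrt d\,h$, use the Lipschitz bound.
- For the remaining $j$, subtract the Taylor polynomial of degree $d+1$. By Lemma A.1(i) with $|\gamma|=d+2$, the remainder has gradient at most $C(h/\operatorname{dist}(x_j,Q))^{d+1}$ on $Q^*$.

Summing proves (B.2). Adjust the constant term of $\pi$ so that $|e-\pi|\le C\omega_Q(h)$ on $Q^*$. Since $G_0\subset G_k$, (B.1) gives $\|\nabla\pi\|\le C(\omega_Q(h)+E_Q)/h$ on $Q^*$.

Now let $j\in G_k$ with $x_j\in Q$, and let $x\in\Omega$ with $\|x-x_j\|\le\rho_k$. Because $\rho_k\le h$ and $\rho_k\omega_Q(h)/h\le\omega_Q(\rho_k)$, we obtain
$$|e(x)|\le C(E_Q+\omega_Q(\rho_k)).$$
Each such ball has $\mu$-measure at most $C\rho_k^d$. There are at most $n$ balls in total and at most $C\ell$ centered in any cube. Squaring and summing proves the lemma. ∎

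### B.3 The low eigenspace

Fix $k$. Let $S=H_{G_k}^{-1}$, acting on vectors supported on $G_k$. By Lemma A.1(iii), $\|\lambda_kS\|_{\rm op}\le1/2$. Define
$$a^{(k)}=S(\varphi|_{G_k}),\qquad e_k=\varphi-F_{a^{(k)}},\qquad\Phi_k=e_k^2+\sum_{j\ge1}2^j\lambda_k^{2j}F_{S^ja^{(k)}}^2 .$$
The series converges uniformly, and $\Phi_k$ depends only on the selected points. In Steps 1 and 2, write $a=a^{(k)}$, $\lambda=\lambda_k$ and $P=P_{\lambda_k}$. Let $\|\cdot\|_\circ$ be the Euclidean norm over indices outside $G_k$.

**Step 1: reduction to the discarded points.** As vectors, $\varphi=e_k+Ha$, and $e_k$ vanishes on $G_k$. Hence $\|P\varphi\|\le\|e_k\|_\circ+\lambda\|Pa\|$. For $j\ge1$, the vector $HS^ja$ agrees with $S^{j-1}a$ on $G_k$, so
$$\|PS^{j-1}a\|\le\lambda\|PS^ja\|+\|F_{S^ja}\|_\circ .$$
Iterate this inequality, using $\lambda^j\|S^ja\|\to0$. Then Cauchy–Schwarz gives
$$\|P\varphi\|^2\le\Big(\|e_k\|_\circ+\sum_{j\ge1}\lambda^j\|F_{S^ja}\|_\circ\Big)^2\le2\sum_{i\notin G_k}\Phi_k(x_i).\tag{B.3}$$

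**Step 2: bounding the sum.** Work on $\mathcal E$ and on the event that Lemma B.1 holds for every $\Phi_k$ with $k\le k_*$. These events have probability tending to one.

Apply Lemma B.2 to $e_k$ with $\iota=1$, and to each $-F_{S^ja}$ with $\iota=0$. Since $\lambda\asymp\rho_k$,
$$\lambda^{2j}\big(\rho_k^2\|S^ja\|^2+\|S^{j-1}a\|^2\big)\le C4^{-j}\rho_k^2\|a\|^2 .$$
Sum over $j$, apply Lemma B.1, and use $\ell^4n\rho_k^d=2^{-kd}$. This gives
$$\sum_{i\notin G_k}\Phi_k(x_i)\le C2^{-kd}\big(n\,\omega(\rho_k)^2+\rho_k^2\|a^{(k)}\|^2\big).\tag{B.4}$$

**Step 3: the initial coefficients.** Take $\varphi_h$ from (A.3) and put $a'=H_{G_0}^{-1}(\varphi_h|_{G_0})$. Then $a'^\top Ha'=a'^\top\varphi_h$, so Lemma A.1(ii) gives $a'^\top Ha'\le Ch^{2s-d-1}$. By Lemma A.1(iii),
$$\|a'\|^2\le Ch^{2s-d-1}/\rho_0\le Cnh^{2s}/\rho_0^2 .$$
Also $\|a^{(0)}-a'\|\le C\sqrt n\,h^s/\rho_0$. Since $h^s=\omega(h)\le(h/\rho_0)\,\omega(\rho_0)$ and $h/\rho_0\le\ell^C$, we conclude that
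$$\|a^{(0)}\|\le\ell^C\sqrt n\,\omega(\rho_0)/\rho_0 .$$

**Step 4: induction over scales.** The sets are nested, so $a^{(k+1)}-a^{(k)}=H_{G_{k+1}}^{-1}(e_k|_{G_{k+1}})$. Lemma A.1(iii) and (B.4) give
$$\|a^{(k+1)}-a^{(k)}\|\le C2^{-kd/2}\big(\sqrt n\,\omega(\rho_k)/\rho_k+\|a^{(k)}\|\big).$$
The ratio $\omega(\rho_k)/\rho_k$ is nondecreasing in $k$, and $\prod_k(1+C2^{-kd/2})<\infty$. Therefore $\|a^{(k)}\|\le\ell^C\sqrt n\,\omega(\rho_k)/\rho_k$ for all $k\le k_*$. Substituting into (B.3) and (B.4),
$$\|P_{\lambda_k}\varphi\|^2\le\ell^Cn^2\rho_k^d\,\omega(\rho_k)^2.\tag{B.5}$$

**Step 5: conclusion.** Let $\Psi(t)=N_tb_s(t)^2$. This function is decreasing and satisfies $\Psi(t/u)\le u^{d+2}\Psi(t)$ for $u\ge1$. We claim that
$$\|P_\lambda\varphi\|^2\le\ell^C\Psi(1/\lambda)\qquad\text{for all }\lambda\ge n^{-2/d}.$$
This is (B.5) at the points $\lambda_k$, and Lemma A.2 for $\lambda\ge n^{-1/d}$. Monotonicity in $\lambda$ fills the gaps, whose endpoints have ratio at most $\ell^C$. For $t\le n^{2/d}$, (A.1) now yields
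$$\|U_t\varphi\|^2\le\ell^C\Psi(t)\int_0^\infty2e^{-2u}(1\vee u)^{d+2}du.\qquad∎$$

## C Proof of Theorem 2

All suprema are over $t\in[t_-,t_+]$. Lemma A.2 gives $\sup(\|U_tf\|+\|U_tg\|)=o(\sqrt n)$. For each column $\xi$ of $[\epsilon,v]$, it also gives
$$\sup\|(I-U_t)\xi\|^2\le\xi^\top(I-U_{t_+}^2)\xi=o_P(n).$$
With Lemma 4.1, we have uniformly in $t$
$$R_D(t)=v+o_P(\sqrt n),\qquad R_y(t)-R_D(t)\beta=\epsilon+o_P(\sqrt n).\tag{C.1}$$
Thus $\Gamma_t/n$ and the OLS residual variance are uniformly consistent. This step uses only $nt_-\to\infty$ and $t_+\ll n^{1/d}$. It therefore also shows that $\hat\sigma^2$ is consistent under (A4), for all $s,s'$.

By Lemma 4.1, it remains to show that
$$D^\top U_t^2(f+\epsilon)-v^\top\epsilon=g^\top U_t^2f+g^\top U_t^2\epsilon+v^\top U_t^2f-v^\top(I-U_t^2)\epsilon$$
is uniformly $o_P(\sqrt n)$. The first term is at most $Cn(nt_-)^{-(s+s')/(d+1)}=o(\sqrt n)$.

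For the second, use $\partial_tU_t^2=-2\tilde HU_t^2$ and $\|\tilde HU_t\|_{\rm op}\le1/t$. By (A.2) and Lemma A.2,
$$\mathbb E\big[\sup\|g^\top U_t^2\epsilon\|\,\big|\,x\big]\le C\|U_{t_-}g\|+C\int_{t_-}^\infty\|U_tg\|\frac{dt}t\le C\sqrt n\,(nt_-)^{-\frac{s'}{d+1}}=o(\sqrt n).$$
The third term is handled in the same way.

For the fourth, the inequality $(ue^{-2u})^2\le1-e^{-2u}$ gives $\|t\tilde HU_t^2\|^2\le\operatorname{tr}(I-U_t^2)$. Hence
$$\mathbb E\big[\sup\|v^\top(I-U_t^2)\epsilon\|\,\big|\,x\big]\le C\int_0^{t_+}(nt)^{\frac d{2(d+1)}}\frac{dt}t=o(\sqrt n).$$
The statement about intervals follows from (C.1) and the central limit theorem for $v^\top\epsilon/\sqrt n$. ∎

## D Proof of Theorem 3

Let $\mathcal A$ be the event on which Lemma 4.1 holds and Theorem 1 holds for $f$ and each coordinate of $g$. Then $\mathbb P(\mathcal A)\to1$. For $t\ge n^{-1/2}$, both $b_s(t)$ and $b_{s'}(t)$ are at most $n^{-c}$. So on $\mathcal A$,
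$$\|U_tf\|^2+\|U_tg\|^2=o(N_t),\qquad\|g^\top U_t^2f\|\le\ell^CN_tb_s(t)b_{s'}(t).\tag{D.1}$$

**(a)** Given the design, $v^\top U_t^2v$ has mean between $c\tau_tI$ and $C\tau_tI$, and $\|U_t\epsilon\|^2$ has mean at most $C\tau_t$. By (A.2), their entries have variance at most $C\tau_t$. Apply Chebyshev's inequality and Lemma A.4. On $\mathcal A$, outside an event of probability at most $C/N_t$,
$$\tau_t\ge cN_t,\qquad c\tau_tI\preceq\Gamma_t\preceq C\tau_tI,\qquad\|R_y(t)-R_D(t)\beta\|^2\le C\tau_t.\tag{D.2}$$
Since $\mathbb E\tau_t\le CN_t$, this proves the claim about the loss. On the same event, Lemma 4.1 gives
$$\Gamma_t(\hat\beta_t-\beta)=g^\top U_t^2f+(U_{2t}D)^\top\epsilon+v^\top U_t^2f+O(n^{-1/4}\sqrt{\tau_t}).\tag{D.3}$$
By (A.2), the second and third terms have conditional second moment at most $C(\tau_t+\|U_tg\|^2+\|U_tf\|^2)$. Combining this with (D.1) and (D.2), for every $z\ge1$,
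$$\mathbb P\Big(\mathcal A\cap\big\{\|\hat\beta_t-\beta\|>zN_t^{-1/2}+\ell^Cb_s(t)b_{s'}(t)\big\}\Big)\le C(z^{-2}+N_t^{-1}).\tag{D.4}$$

**(b)** Put $X=U_{2t}D$, with rows $X_i$. By (D.1) and the hypothesis, the right side of (D.3) is $X^\top\epsilon+o_P(\sqrt{N_t})$.

The argument for (D.2) also applies at time $2t$, because $N_{2t}\asymp N_t$ and $\|U_{2t}g\|\le\|U_tg\|$. It shows that the eigenvalues of $X^\top X$ are of exact order $N_t$ in probability. The rows of $U_{2t}$ have norm at most one, so (A.2) gives $\mathbb E[\sum_i\|(U_{2t}v)_i\|^4|x]\le C\tau_t$. Consequently,
$$\sum_i\|X_i\|^4\le8\sum_i\|(U_{2t}v)_i\|^4+8\|U_{2t}g\|^4=o_P(N_t^2).$$
By (A4) and Lyapunov's theorem, the conditional law of $\sigma_\epsilon^{-1}(X^\top X)^{-1/2}X^\top\epsilon$ given $(x,D)$ converges in probability to $\mathcal N(0,I_p)$.

Up to $o_P(N_t)$, the matrices $\Gamma_t$ and $\Gamma_{2t}$ equal $D^\top U_t^2D$ and $X^\top X$, which are functions of $(x,D)$. Also $\hat\sigma^2$ is consistent by Appendix C. Slutsky's theorem gives both the joint and the coordinatewise statements.

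**(c)** By (D.2), the OLS covariance estimate has norm at most $C(\tau_t/n)\tau_t^{-1}=C/n$ with probability tending to one. By (b), each coordinate of $\hat\beta_t-\beta$ is asymptotically normal on the scale $N_t^{-1/2}\gg n^{-1/2}$. ∎

## E Proof of Theorem 4

**(a)** The grid $\mathcal T$ has $O(\ell)$ points, and $N_t\ge c\ell^2$ on it. Take $z=\ell$ in (D.4) and apply a union bound. With probability tending to one,
$$\|\hat\beta_t-\beta\|\le\ell N_t^{-1/2}+\ell^Cb_s(t)b_{s'}(t)\qquad\text{for all }t\in\mathcal T.$$
The function $b_s(t)b_{s'}(t)\sqrt{N_t}$ is decreasing. Let $t^\circ$ be the first grid point at which the second term is at most the first.

For grid points $u\ge t^\circ$, the error is at most $2\ell N_u^{-1/2}$. So $t^\circ$ passes the test in Algorithm 1, and $\hat t\le t^\circ$. Comparing $\hat\beta_{\hat t}$ with $\hat\beta_{t^\circ}$ gives
$$\|\hat\beta_{\hat t}-\beta\|\le6\ell N_{t^\circ}^{-1/2}.$$

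If $s+s'\le d/2$, then $b_s(t)b_{s'}(t)\sqrt{N_t}=(t_*/t)^{\alpha+d/2}$ for $t\ge n^{1/d}$. Hence $t^\circ$ exists and $t^\circ\le\ell^Ct_*$, which gives $N_{t^\circ}^{-1/2}\le\ell^Cn^{-\kappa}$. If $s+s'>d/2$, then $t^\circ=t_0$ for large $n$. In that case $\hat t=t_0$, and Theorem 2 applies.

**(b)** By the same identity, $t=\ell^{C'}t_*$ satisfies the hypothesis of Theorem 3(b) when $C'$ is large.

**(c)** Given data as in Fact 6.1, write $Y=f_0(x)+\xi$ with $f_0=\mathbb E(Y|x)$. Generate an independent $\zeta\sim\mathcal N(0,1)$ and set $y=Y$, $D=Y+\zeta$. If $p>1$, append independent normal coordinates to $D$ with zero coefficients. The result is a PLM with
$$\beta=\frac V{1+V},\quad g=f_0,\quad f=(1-\beta)f_0,\quad v=\xi+\zeta,\quad\epsilon=(1-\beta)\xi-\beta\zeta .$$
Since $\mathbb E(\epsilon v|x)=(1-\beta)V-\beta=0$, its law lies in $\mathcal P(s,s)$ when $C_0$ is large.

Suppose an estimator as in (c) exists. Apply it to $\lceil16\ell\rceil$ disjoint subsamples of equal size, take the median, and clip it to $[1/2,2/3]$. By Hoeffding's inequality, the root-mean-square error is $O((n/\ell)^{-\kappa-\eta}+n^{-1})$. The map $\beta\mapsto V=\beta/(1-\beta)$ is Lipschitz on this interval, which contradicts Fact 6.1. ∎

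## F Proof of Theorem 5

We first show that Theorem 1 is sharp.

**Lemma F.1.** *Let $x$ be uniform, $t\ge n^{-1/2}$ and $N_t\to\infty$. For large $n$ there is a deterministic $\varphi$ with $\|\varphi\|_{C^s}\le1$ and $\mathbb P(\|U_t\varphi\|^2\ge cN_tb_s(t)^2)\ge c$.*

*Proof.* Partition $\Omega$ into cells $Q$ of side $r$, with centers $x_Q$. Let $\psi_Q$ be a fixed smooth bump, rescaled to be supported in $Q$ and equal to one on its core. Let $\psi'_Q(x)=\psi_Q(x)(x-x_Q)_1/r$. With independent random signs, set
$$\varphi=cr^s\sum_Q(\pm\psi_Q\pm\psi_Q'),$$
so that $\|\varphi\|_{C^s}\le1$. Averaging over the signs, $\|U_t\varphi\|^2$ has mean
$$\Theta=c^2r^{2s}\sum_Q\big(\|U_t\psi_Q\|^2+\|U_t\psi_Q'\|^2\big)$$
and second moment at most $3\Theta^2$. By the Paley–Zygmund inequality and Fubini's theorem, it suffices to show that $\Theta\ge cN_tb_s(t)^2$ with probability at least $1/2$.

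*Case $t\le c_1n^{1/d}$.* Take $1/r=\lceil C_2(nt)^{1/(d+1)}\rceil$. The vectors $\psi_Q$ are orthogonal, so at most $2\operatorname{tr}(I-U_t^2)$ cells have $\|U_t\psi_Q\|^2<\|\psi_Q\|^2/2$. By Lemma A.2, this is at most a quarter of the cells when $C_2$ is large.

Next choose $c_1$ small, so that $nr^d$ exceeds a large constant. By the Chebyshev and Markov inequalities, with probability at least $1/2$, at least half of the cores contain $cnr^d$ points or more. Then $\Theta\ge cnr^{2s}$, as required.

*Case $t>c_1n^{1/d}$.* Let $\delta=1/\lceil t\vee n^{1/d}\rceil\asymp1/t$. Take $r=\delta$ if $s\le1$, and $r=1/\lceil n^{1/d}\rceil$ if $s>1$. In a good cell with points $x_i,x_j$, the vector $\mathbf 1_i-\mathbf 1_j$ is a combination of $\psi_Q$ and $\psi_Q'$ with coefficients $O(r/\delta)$. By (A.4),
$$\|U_t\psi_Q\|^2+\|U_t\psi_Q'\|^2\ge c(\delta/r)^2 .$$
By Lemma A.3, with probability tending to one, $\Theta\ge cN_tr^{2s-2}\delta^2\asymp N_tb_s(t)^2$. ∎

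**(a)** Take $\beta=0$ and $f=g=\varphi$ from Lemma F.1. By (D.1) and (D.3),
$$\Gamma_t\hat\beta_t=\|U_t\varphi\|^2+X^\top\epsilon+o_P(\sqrt{N_t}).$$
Given $(x,D)$, the Gaussian variable $X^\top\epsilon$ exceeds $\|X\|$ with probability at least $0.15$. We have $\|X\|\ge c\sqrt{N_t}$ with probability tending to one, and $\Gamma_t=O_P(N_t)$. Lemma F.1 now gives the claim.

**(b)** Take $\beta=0$ and $f=g=0$. Put $\bar U=U_t/\|U_t\|_{\rm op}$. The quantity $\operatorname{tr}\bar U^2$ is nonincreasing in $t$, and it is $O_P(1)$ at $t=n^{2/d}$ by Lemma A.4. By Lemma 4.1,
$$\hat\beta_t=\frac{v^\top\bar U^2\epsilon+o_P(1)}{\|\bar Uv\|^2+o_P(1)},$$
and the denominator is $O_P(1)$. Let $u$ be a unit vector, depending only on the design, with $\bar Uu=u$. Given $(x,v)$, the variable $v^\top\bar U^2\epsilon$ is centered normal with standard deviation at least $|u^\top v|$. Since $u^\top v\sim\mathcal N(0,1)$, we have $|v^\top\bar U^2\epsilon|\ge1$ with probability at least $0.1$.

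**(c)** Put $t_1=n^{1/d}$ and $\bar U=\max(1,t/t_1)(I+tH)^{-1}$. The scalar factor does not change the estimator. Comparing eigenvalues,
$$U_{t_1}\preceq(I+t_1H)^{-1}\preceq\bar U\preceq I+(t_1H)^{-1},$$
and all these matrices commute. For $d\ge3$, Lemma A.4 gives
$$\mathbb E\operatorname{tr}H^{-2}\le C\int_0^\infty\lambda^{-3}\min(n,n^2\lambda^d)\,d\lambda\le Cnt_1^2 .$$
Hence $\|\bar Uv\|^2=O_P(n)$.

Take $\beta=0$ and $f=g=\varphi$ from Lemma F.1 at time $t_1$. Then $\|\bar U\varphi\|^2\ge cn^{1-2s/d}$ with probability at least $c$. The estimator equals
$$\frac{\|\bar U\varphi\|^2+v^\top\bar U^2\varphi+D^\top\bar U^2\epsilon}{\|\bar UD\|^2}.$$
Given the design, the last two terms of the numerator are both nonnegative with probability at least $1/4$, by the symmetry of $v$ and $\epsilon$. The denominator is at most $2\|\bar U\varphi\|^2+O_P(n)$. The ratio is therefore at least $cn^{-2s/d}$ with probability at least $c$. ∎
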